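# Learning Every Tail of the Input Distribution at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression under $f$-divergence perturbations of the input distribution, with no smoothness assumption on the regression function. We construct one estimator that is told neither the divergence nor the radius, and that competes with the best model in a given class under all of them simultaneously. For each divergence and radius, its approximation factor is exactly the best that any estimator can achieve. This factor lies in $(1,2]$, and equals $4\rho/(1+2\rho)$ for $\chi^2$-balls of radius $\rho\ge 9/2$. The remainder depends on the size of the class and not on the dimension of the inputs, and is minimax optimal for Cressie-Read divergences of order $1<k<3$. For linear models with Gaussian inputs, we give convex procedures that trade running time against the approximation factor, and a matching statistical query lower bound.

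## 1. Introduction

A reliable predictor should be accurate on rare inputs as well as typical ones. With this aim, Duchi & Namkoong (2016) proposed minimizing the worst-case loss over an $f$-divergence ball around the data distribution. Two obstacles separate that proposal from its aim. First, the ball perturbs labels along with inputs, so the robust solution chases noise and can be inconsistent even when the model is correct. Second, the solution depends on a divergence $f$ and a radius $\rho$, whose choice Duchi & Namkoong (2021) leave open.

We address both. Let $(a,b)\sim P_0$ be an input and a label in $[-1,1]$, and let $\mu(a)=\mathbb E[b\mid a]$. If the law of $a$ changes and the law of $b$ given $a$ does not, the excess squared loss of a predictor $g$ under the new law $Q$ is $\mathbb E_Q[(g-\mu)^2]$. We therefore consider

$$
\operatorname*{minimize}_{g}\quad \|g-\mu\|_{f,\rho}^2:=\sup_{Q\ll P_0}\Big\{\mathbb E_Q\big[(g(a)-\mu(a))^2\big]: D_f(Q\|P_0)\le\rho\Big\}. \tag{1}
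$$

Here $\rho>0$, $D_f(Q\|P_0)=\int f(dQ/dP_0)\,dP_0$, and $f:\mathbb R_+\to\mathbb R$ is closed and convex with $f(1)=0$.

The objective (1) cannot be estimated uniformly well, because a finite sample does not distinguish noise from an irregular $\mu$. Nevertheless, given a class $\mathcal H$ and $n$ observations, we construct a single $\hat g$ such that, with high probability,

$$
\|\hat g-\mu\|_{f,\rho}\le\kappa_{f,\rho}\,\min_{h\in\mathcal H}\|h-\mu\|_{f,\rho}+\text{remainder}\qquad\text{for all } f \text{ and } \rho .
$$

The constant $\kappa_{f,\rho}\le2$ is the norm of a centering operator (Theorem 1). No estimator has a smaller constant, even one designed for a single known pair $(f,\rho)$ (Theorem 2). In this sense, nothing is gained by choosing $f$ and $\rho$. The same $\hat g$ has constant $1$ in root mean square error under $P_0$. It also solves the original problem with perturbed labels up to a factor of $2$, again for all $f$ and $\rho$. The cost is computational, and we quantify it for Gaussian inputs (Theorem 3).

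Joint perturbations of inputs and labels have been studied closely, both statistically (Duchi & Namkoong, 2021; Li, 2026; Aigner-Horev et al., 2026) and algorithmically (Levy et al., 2020). For input perturbations, Duchi et al. (2023) fix the divergence and assume a Lipschitz conditional risk. They obtain vanishing regret, with a sample size exponential in the input dimension. The closest result to ours is due to Amortila et al. (2024), who assume bounded likelihood ratios and compete, up to a constant, with the *uniform* approximation error $\min_h\|h-\mu\|_\infty$. We compete with the smaller optimal value of (1), allow every divergence, and find the exact constant. Gupta et al. (2023) serve many norms at once with a portfolio of feasible solutions; we need only one predictor because we may leave $\mathcal H$.

Our estimator enforces a form of multicalibration (Hébert-Johnson et al., 2018). That property is known to yield predictors for many losses (Gopalan et al., 2022) and for shifts from a prescribed class of likelihood ratios (Kim et al., 2022). Here the likelihood ratios are restricted only by their divergence. We obtain calibration by defensive forecasting (Vovk et al., 2005; see also Gupta et al., 2022), with the multiplicative update of Cesa-Bianchi et al. (2007). The search for an optimal factor, and the birthday argument that bounds it below, follow work of Bousquet et al. (2019) on density estimation.

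## 2. Reformulation by Centering

We first isolate the properties of (1) that we use. A *tail norm* is a norm on bounded random variables such that $\|1\|=1$, and such that $\|Y\|\le\|Z\|$ whenever $\mathbb E\psi(|Y|)\le\mathbb E\psi(|Z|)$ for all nondecreasing convex $\psi$. A tail norm depends only on the law of $|Z|$, respects stochastic order, and does not increase under conditional expectation.

The norm $\|\cdot\|_{f,\rho}$ is a tail norm. This follows from the dual formula (Duchi & Namkoong, 2021, Proposition 1)

$$
\|Z\|_{f,\rho}^2=\inf_{\lambda\ge0,\ \eta\in\mathbb R}\Big\{\mathbb E\Big[\lambda f^*\Big(\frac{Z^2-\eta}{\lambda}\Big)\Big]+\lambda\rho+\eta\Big\},
$$

since $f^*(s)=\sup_{t\ge0}\{st-f(t)\}$ is convex and nondecreasing. The same holds with any power $q\ge1$ in place of the square. The $L^q$ norms and the conditional value at risk of $|Z|$ are further examples.

Define the *centering constant* of a tail norm by

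$$
\kappa:=\sup\frac{\|Z-\mathbb E[Z\mid V]\|}{\|Z\|},
$$

where $Z\neq0$ is bounded and $V$ takes finitely many values. Then $1\le\kappa\le2$, and $\kappa=1$ for $L^2$. Centering in $L^q$ was studied by Franchetti (1990).

For $\|\cdot\|_{f,\rho}$ we always have $\kappa>1$. Indeed, let $Z=\pm1$ with $\mathbb P(Z=1)=\frac12-t$. For small $t>0$ the ball contains the law that makes both signs equally likely, so $\|Z-\mathbb EZ\|^2\ge1+4t^2$.

The triangle inequality gives the following reduction.

**Lemma 1.** *For bounded $W,Z$ and finitely valued $V$, put $\zeta=\|\mathbb E[Z\mid V]-W\|$. Then*

$$
\|Z-W\|\le\kappa\|Z\|+\zeta\qquad\text{and}\qquad\|W\|\le\|Z\|+\zeta .
$$

We will take $Z=\mu-h$ and $W=g-h$. It then suffices to make $g-h$ close to a conditional expectation of $\mu-h$, for every $h\in\mathcal H$. Unlike (1), this requirement can be tested with noisy labels. The quantity $\zeta$ is a distance to calibration in the spirit of Błasiok et al. (2023).

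Our main example is the Cressie-Read family $f_k(t)=\frac{t^k-kt+k-1}{k(k-1)}$ with $k>1$. Write

$$
k_*=\frac{k}{k-1},\qquad c=(1+k(k-1)\rho)^{1/k},\qquad \alpha=c^{-k_*}.
$$

The ball consists of the likelihood ratios $L$ with $\|L\|_{L^k}\le c$. It contains every $L\le1/\alpha$, so the shift can concentrate on any event of probability $\alpha$. The dual formula becomes (Duchi & Namkoong, 2021, Lemma 1)

$$
\|Z\|^2=\inf_{\eta\in\mathbb R}\big\{\eta+c\,\|(Z^2-\eta)_+\|_{L^{k_*}}\big\}. \tag{2}
$$

We also have

$$
\|Z\|\le\alpha^{-1/r}\|Z\|_{L^r}\quad(r\ge2k_*),\qquad \|\mathbf 1_E\|^2\ge\min\{1,(c-1)\mathbb P(E)^{1/k_*}\}. \tag{3}
$$

The first bound is Hölder's inequality, after interpolating between $\|L\|_{L^1}=1$ and $\|L\|_{L^k}\le c$. For the second, take $L=1-p+p\mathbf 1_E/\mathbb P(E)$, with $p$ the stated minimum.

**Lemma 2.** *For the Cressie-Read norm, $\kappa=2(1-\alpha)$ whenever*

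$$
k_*\alpha\le\tfrac15\qquad\text{and}\qquad(1-\alpha)^{2k_*}(1-\alpha^{k-1})^{1/(k-1)}\ge\tfrac12. \tag{4}
$$

Condition (4) holds for all large $\rho$, and for $k\ge2$ it holds once $\alpha\le1/10$. For $\chi^2$ ($k=2$) this gives $\kappa=4\rho/(1+2\rho)$ when $\rho\ge9/2$.

**Proof** Put $\beta=1-\alpha$. If $Z=\pm1$ with $\mathbb P(Z=1)=\alpha$, then $|Z-\mathbb EZ|=2\beta$ on an event of probability $\alpha$. Hence $\kappa\ge2\beta$.

For the upper bound we may assume, by uniform approximation, that $Z$ is finitely valued. A finitely supported law is a finite mixture of laws with the same mean and at most two atoms. So we may refine $V$, leaving $\mathbb E[Z\mid V]$ unchanged, until given $V$ the variable $Z$ takes two values $z_1,z_2$, with probabilities $p\le\frac12$ and $1-p$. Let $s=|z_1-z_2|/2$. Then $|Z-\mathbb E[Z\mid V]|=2sY$, where $Y=1-p$ with conditional probability $p$, and $Y=p$ otherwise.

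Let $\eta_0=4\beta^2-8k_*\alpha\beta$, which is at least $1$ by (4). We have

$$
(4s^2Y^2-\eta_0)_+\le(4Y^2-\eta_0)_++4Y^2(s^2-1)_+ .
$$

Since $4p^2\le\eta_0$, the first term has conditional $k_*$th moment $p\,(4(1-p)^2-\eta_0)_+^{k_*}$. This function of $p$ is log-concave where positive and is stationary at $p=\alpha$. It is therefore at most $\alpha(8k_*\alpha\beta)^{k_*}$.

For the second term, $\mathbb E[Y^{2k_*}\mid V]\le\mathbb E[Y^2\mid V]\le p$. Convexity and $z_1^2+z_2^2\ge2s^2$ give $\mathbb E[(Z^2-1)_+^{k_*}\mid V]\ge2p(s^2-1)_+^{k_*}$. Now use (2) at $\eta_0$ and Minkowski's inequality, and apply the result to $Z/\sqrt\eta$. For every $\eta>0$ we get

$$
\|Z-\mathbb E[Z\mid V]\|^2\le4\beta^2\eta+4\cdot2^{-1/k_*}c\,\|(Z^2-\eta)_+\|_{L^{k_*}}. \tag{5}
$$

By (4), the right side is at most $4\beta^2$ times the objective in (2) at $\eta$.

For $\eta\le0$, Hölder's inequality in $\mathbb R^2$ shows that this objective is at least

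$$
\eta+c\big(\|Z^2\|_{L^{k_*}}^{k_*}+|\eta|^{k_*}\big)^{1/k_*}\ge(c^k-1)^{1/k}\|Z^2\|_{L^{k_*}}.
$$

As $c^{-k}=\alpha^{k-1}$, condition (4) and the limit of (5) at zero give the same comparison. Taking the infimum over $\eta$ finishes the proof. $\square$

## 3. Convergence of the Estimator

Let $\mathcal H$ be a finite class of measurable functions with values in $[-1,1]$, and let $(a_i,b_i)_{i\le n}$ be an i.i.d. sample with $n\ge2$. Throughout, $C$ denotes a universal constant whose value may change.

Let $\bar h$ be $h$ rounded to the nearest multiple of $1/n$. For $y\in[-1,1]$, let $[y]$ be its random rounding to a neighboring multiple of $1/n$, with mean $y$. An *interval* is a nonempty set $I$ of consecutive points of $\mathcal W=\{j/n:|j|\le2n\}$. Its width is $|I|=\#I/n$.

A *test* is specified by $h\in\mathcal H$, a level $t\in\{1/n,2/n,\dots,2\}$, disjoint intervals $I_1,\dots,I_K$ with $K\ge1$, and signs $\sigma_j$. It is the function

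$$
\varphi(a,y)=\frac t{16}\sum_{j=1}^K\sigma_j\mathbf 1\{y-\bar h(a)\in I_j\}
$$

of an input $a$ and a grid point $y$. Give it initial weight $w_1(\varphi)=|\mathcal H|^{-1}(10n)^{-3K}$. At most $2n|\mathcal H|(50n^2)^K$ tests have $K$ intervals, so these weights sum to at most $1$.

For $i=1,\dots,n$, do the following.

1. Form $S_i(a,y)=\sum_\varphi w_i(\varphi)\varphi(a,y)/\sum_\varphi w_i(\varphi)$, and interpolate linearly in $y$ between grid points.
2. Let $g_i(a)$ be the smallest $y\in[-1,1]$ with $S_i(a,y)\le0$, or $1$ if there is none.
3. With $Y_i=[g_i(a_i)]$, let $X_i(\varphi)$ be the average of $\varphi(a_i,Y_i)(b_i-Y_i)$ over the rounding. Set $w_{i+1}(\varphi)=w_i(\varphi)(1+X_i(\varphi))$.

The estimator is $\hat g=\frac1n\sum_i g_i$. It does not involve any norm.

To analyze it, condition on the sample. Draw a fresh input $a$ and an independent uniform index $J$, and put $G=[g_J(a)]$. Then $\hat g(a)=\mathbb E[G\mid a]$. For $\delta\in(0,1)$, set

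$$
A=\frac{256\log(2|\mathcal H|/\delta)}n,\qquad B=\frac{768\log(10n)}n .
$$

**Lemma 3.** *With probability at least $1-\delta$, the following holds for every $h\in\mathcal H$ and $t>0$, with $W=G-\bar h(a)$. If disjoint intervals $I_1,\dots,I_K$ satisfy $|\mathbb E[\mu(a)-G\mid W\in I_j]|>t$ for all $j$, then*

$$
t^2\sum_{j=1}^K\mathbb P(W\in I_j)\le A+BK. \tag{6}
$$

**Proof** The choice of $g_i$ ensures $S_i(a,g_i(a))(b-g_i(a))\le0$ for every $b\in[-1,1]$. Rounding preserves the mean of $S_i$ and moves the prediction by at most $1/n$, and $|S_i|\le1/8$. So the weighted average of the $X_i(\varphi)$ is at most $1/(8n)$. The total weight therefore stays below $2$. Since $|X_i|\le1/4$, all weights are positive, and

$$
\prod_i(1+X_i(\varphi))\le2/w_1(\varphi).
$$

Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ observations. The product $\prod_i(1+X_i)^{-1}/\mathbb E_{i-1}[(1+X_i)^{-1}]$ has mean $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $1/(\delta w_1(\varphi))$ for every test.

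Multiply the two bounds, and use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/4$. This gives

$$
\sum_i\big(\mathbb E_{i-1}X_i-2\,\mathbb E_{i-1}X_i^2\big)\le\log\frac2{\delta w_1(\varphi)^2}.
$$

The function $g_i$ depends only on the first $i-1$ observations, and $|b_i-Y_i|\le2$. Dividing by $n$, we obtain

$$
\mathbb E[\varphi(a,G)(\mu(a)-G)]-8\,\mathbb E[\varphi(a,G)^2]\le\frac1n\log\frac2{\delta w_1(\varphi)^2}\le\frac{A+BK}{128}.
$$

If $t$ is a permitted level, take the test whose signs agree with the conditional means. The left side is then at least $\frac{t^2}{32}\sum_j\mathbb P(W\in I_j)$. Rounding a general $t\in[1/n,2]$ down to a permitted level loses at most a factor of $4$, which proves (6). The cases $t<1/n$ and $t>2$ are trivial. $\square$

Next we turn (6) into a bound in every tail norm. For $U$ uniform on $(0,1)$ and $j\in\{2,3\}$, define

$$
\omega_j(s)=\big\|\min\{1,(s/U)^{1/j}\}\big\| .
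$$

Note that $\omega_j(\lambda s)\le\lambda\omega_j(s)$ for $\lambda\ge1$. Suppose that $|Y|\le4$ and $\mathbb P(|Y|>t)\le s/t^2+s'/t^3$ for all $t>0$. Then $|Y|$ is stochastically dominated by $\min\{4,\max\{(2s/U)^{1/2},(2s'/U)^{1/3}\}\}$, so

$$
\|Y\|\le4\omega_2(s)+4\omega_3(s'). \tag{7}
$$

**Lemma 4.** *On the event of Lemma 3, fix $h$ and put $W=G-\bar h(a)$ and $Z=\mu(a)-\bar h(a)$. There is a finitely valued $V$ such that, for every tail norm,*

$$
\|\mathbb E[Z\mid V]-W\|\le C\omega_2(A)+C\omega_3(B).
$$

*For each $\epsilon\in(0,1]$, there is also a finitely valued $V$ such that*

$$
\|\mathbb E[Z\mid V]-W\|\le\epsilon\|Z\|+C\omega_2(A+B\epsilon^{-1}\log n).
$$

**Proof** In both cases we partition $\mathcal W$ into intervals and let $V$ be the interval containing $W$. Write $\bar W=\mathbb E[W\mid V]$ and $e=\mathbb E[Z-W\mid V]$. Then $\mathbb E[Z\mid V]-W=e+(\bar W-W)$, and $Z-W=\mu(a)-G$.

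For the first claim, scan $\mathcal W$ from left to right. Close the current interval $I$ as soon as $\mathbb P(W\in I)|I|^2\ge2B$. Only the last interval can remain unclosed.

Deleting the right endpoint of any $I$ leaves a set $I'$ with $\mathbb P(W\in I')|I'|^2<2B$, and every point of $I'$ is within $|I'|$ of that endpoint. Hence $\mathbb E[(W-\bar W)^2\mathbf 1\{W\in I\}]\le2B$. The event $|W-\bar W|>t$ can occur only in intervals wider than $t$, and there are at most $5/t$ of these. Thus

$$
\mathbb P(|W-\bar W|>t)\le10B/t^3 .
$$

Now let $t<2$, and apply (6) to the intervals on which $|e|>t$. A closed interval of width at most $t$ satisfies $B\le t^2\,\mathbb P(W\in I)/2$. At most $5/t+1\le7/t$ intervals are not of this kind. Therefore

$$
t^2\,\mathbb P(|e|>t)\le A+\tfrac12t^2\,\mathbb P(|e|>t)+7B/t .
$$

Since $|e|\le2$, we get $\mathbb P(|e|>t)\le2A/t^2+14B/t^3$ for all $t>0$. The first claim follows from (7).

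For the second claim, use $\{0\}$ and the nonempty sets $\pm\{w\in\mathcal W:(1+\epsilon)^j\le nw<(1+\epsilon)^{j+1}\}$, $j\ge0$. There are $K\le C\epsilon^{-1}\log n$ of them, so (6) and (7) give $\|e\|\le4\omega_2(A+BK)$. Moreover $|W-\bar W|\le\epsilon|\bar W|$ and $\|\bar W\|\le\|Z\|+\|e\|$. Adding these bounds proves the claim. $\square$

Combining Lemmas 1 and 4 gives our main result.

**Theorem 1.** *Let $\Delta=\log(2|\mathcal H|/\delta)/n$. For every $P_0$, with probability at least $1-\delta$, simultaneously for all tail norms and all $h\in\mathcal H$,*

$$
\|\hat g-\mu\|\le\kappa\|h-\mu\|+r\qquad\text{and}\qquad\|\hat g-h\|\le\|h-\mu\|+r .
$$

*Here $r$ may be taken to be either*

$$
r=C\omega_2(\Delta)+C\omega_3\Big(\frac{\log n}n\Big) \tag{8}
$$

*or, for any $\epsilon\in(0,1]$,*

$$
r=\epsilon\|h-\mu\|+C\omega_2\Big(\Delta+\frac{\log^2n}{\epsilon n}\Big). \tag{9}
$$

**Proof** The event of Lemma 3 does not depend on the norm. Take $W$ and $Z$ as in Lemma 4. Conditioning on $a$ gives $\|\hat g-\mu\|\le\|Z-W\|$ and $\|\hat g-\bar h\|\le\|W\|$. Now apply Lemmas 1 and 4. Replacing $\bar h$ by $h$ costs at most $C/n$, which is absorbed because $\omega_2(\Delta)\ge\min\{1,\sqrt\Delta\}$. $\square$

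For an infinite class, we apply the theorem to a finite cover. Lipschitz classes with $d$ bounded parameters then have $\log|\mathcal H|=O(d\log n)$.

For the Cressie-Read norm, (3) and an integration give $\omega_2(s)^2\le c(ks)^{1/k_*}$. When $k<3$ we have $2k_*>3$, and likewise $\omega_3(s)^2\le C_k\,c\,s^{1/k_*}$. So for $1<k<3$ and every $\rho$,

$$
\|\hat g-\mu\|\le\kappa\min_{h\in\mathcal H}\|h-\mu\|+C_k\sqrt c\,\Big(\frac{\log(n|\mathcal H|/\delta)}n\Big)^{1/(2k_*)}. \tag{10}
$$

For $k\ge3$, (9) gives the same rate up to logarithms, with constant $\kappa+\epsilon$ for any fixed $\epsilon>0$.

The second inequality of Theorem 1 covers other kinds of shift. Let $\mathcal F$ be any $\sigma$-field for which $a$ is measurable; it may include the label or unobserved group memberships. For $q\ge1$, define

$$
\mathcal R(g)=\big\|\,\mathbb E\big[|g(a)-b|^q\mid\mathcal F\big]^{1/q}\big\| .
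$$

**Corollary 1.** *On the event of Theorem 1, for all tail norms, all $\mathcal F$ and $q$, and all $h\in\mathcal H$,*

$$
\mathcal R(\hat g)\le\mathcal R(h)+\|h-\mu\|+r\le2\mathcal R(h)+r .
$$

**Proof** The conditional Minkowski inequality gives $\mathcal R(\hat g)\le\mathcal R(h)+\|\hat g-h\|$. Jensen's inequality and conditioning on $a$ give $\|h-\mu\|\le\mathcal R(h)$. $\square$

Take $\|Z\|=\sup_Q(\mathbb E_Q|Z|^q)^{1/q}$ over the divergence ball. With $\mathcal F=\sigma(a,b)$, $\mathcal R^q$ is the objective of Duchi & Namkoong (2016). This includes $\ell_1$-regression, $\ell_2$-regression, and the hinge loss, which equals $|g-b|$ when $b=\pm1$ and $|g|\le1$. With $\mathcal F=\sigma(a)$, it is the worst-case conditional risk of Duchi et al. (2023).

The estimator must be allowed to leave $\mathcal H$. Consider two models whose errors $h-\mu$ are a constant $\gamma$ and the indicator of an event of probability $\gamma^{1+k_*}$. As $\gamma\to0$, the first is worse by an unbounded factor in $L^2$. By (3), the second, which least squares prefers, is worse by an unbounded factor in the Cressie-Read norm.

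## 4. Lower Bounds

We now bound both terms of Theorem 1 from below. The estimator may be randomized, may output any function, and may know the norm and the input distribution. Write $\phi(u)=\|\mathbf 1_E\|$ for $\mathbb P(E)=u$. Conditioning shows that $\phi(\lambda u)\ge\lambda\phi(u)$ for $\lambda\in[0,1]$.

**Theorem 2.** *Fix a tail norm.*

*(i) For every $0\le\kappa'<\kappa$, there are $\gamma>0$, an input distribution, and a class with $|\mathcal H|\le2$ with the following property. For every $n$ and every estimator $\tilde g$, some $P_0$ with this input distribution satisfies*

$$
\mathbb P\Big(\|\tilde g-\mu\|\ge\kappa'\min_{h\in\mathcal H}\|h-\mu\|+\gamma\Big)\ge\frac13 .
$$

*(ii) For $1\le d\le n$ and $u\in[d/n,1]$, there are an input distribution and a class with $|\mathcal H|=2^d$ such that every estimator has, for some $P_0$ with $\mu\in\mathcal H$,*

$$
\mathbb E\|\tilde g-\mu\|\ge\frac{\phi(u)}{12}\sqrt{\frac d{nu}} .
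$$

**Proof** (i) Choose $|Z|\le1$, $V$ and $\gamma>0$ with $\|Z-w(V)\|=\kappa'\|Z\|+2\gamma$, where $w(V)=\mathbb E[Z\mid V]$. Let $F_v$ be the distribution function of $Z$ given $V=v$. The input is $a=(V,U)$, with $U$ independent of $V$ and uniform on $[0,1)$. The class is $\mathcal H=\{0,w\}$. Let $\mathcal E$ be the event $\|\tilde g-w\|<\gamma$.

In the *noisy* model, $b$ has law $F_V$ given $a$. Then $\mu=w\in\mathcal H$, so the displayed event occurs whenever $\mathcal E$ fails.

In the *noiseless* model with phases $\theta\in[0,1)^M$, the label is

$$
b=\mu_\theta(a)=F_V^{-1}\big((MU+\theta_{\lfloor MU\rfloor})\bmod1\big).
$$

For every $\theta$, the pair $(V,\mu_\theta(a))$ has the law of $(V,Z)$. So $\min_h\|h-\mu_\theta\|\le\|Z\|$, and on $\mathcal E$ we have $\|\tilde g-\mu_\theta\|>\kappa'\|Z\|+\gamma$.

Draw the phases independently and uniformly. Given inputs for which the $\lfloor MU_i\rfloor$ are distinct, the labels have the same joint law in both models. For $M=2n^2$, the two sample laws are therefore within $1/3$ in total variation. Hence the probability of $\mathcal E^c$ in the noisy model and the average probability of $\mathcal E$ in the noiseless models sum to at least $2/3$. One of them is at least $1/3$.

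(ii) Give each of the inputs $1,\dots,d$ probability $u/d$, and give the input $0$ the rest. Let $t=\frac14\sqrt{d/(nu)}$. For $\sigma\in\{\pm1\}^d$, let $h_\sigma(j)=t\sigma_j$ and $h_\sigma(0)=0$, and let $b\in\{\pm1\}$ have conditional mean $h_\sigma$.

Flipping one sign gives sample laws at KL-divergence $\frac{nu}d\,t\log\frac{1+t}{1-t}\le\frac3{16}$. By Pinsker's inequality their total variation distance is at most $1/3$. For uniform $\sigma$, the fraction $F$ of indices with $\sigma_j\tilde g(j)\le0$ thus has mean at least $1/3$. Finally, $\|\tilde g-h_\sigma\|\ge t\phi(Fu)\ge tF\phi(u)$. $\square$

Taking $u=d/n$ and using (3) shows that the remainder in (10) is optimal up to a factor depending only on $k$, provided $c\ge2$, $\log|\mathcal H|\ge\log(n/\delta)$, and the remainder is at most $1$. For a general tail norm and $s\le1$, splitting the range of $U$ into dyadic blocks gives

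$$
\omega_2(s)\le\big(2+\log_2(1/s)\big)\sup_{s\le u\le1}\phi(u)\sqrt{s/u}.
$$

So for fixed $\epsilon$, the last term of (9) is optimal up to logarithms for every tail norm.

## 5. Convex Procedures for Linear Models

The estimator of Section 3 enumerates the class, so we ask what efficient procedures can achieve. Let $a\sim\mathsf N(0,I_d)$ and $h_x(a)=\langle a,x\rangle$. Fix a Cressie-Read norm, which is finite on $L^{2k_*}$, and put

$$
\mathrm{OPT}=\min_x\|h_x-\mu\|,\qquad\Lambda=\log(1/\alpha).
$$

We assume $\Lambda\ge2k_*$, and write $|\cdot|$ for the Euclidean norm of a vector or tensor. For a standard Gaussian $\xi$, (3) with $r=\Lambda$ and the bound $\mathbb P(|\xi|\ge\sqrt\Lambda)\ge\alpha$ give

$$
\sqrt\Lambda\le\|\xi\|\le e\sqrt\Lambda. \tag{11}
$$

A minimizer $x^*$ satisfies $|x^*|\le1+\mathrm{OPT}\le2$. Clip the linear functions to $[-1,1]$ and apply Theorem 1 to a net of this ball. For fixed $k$, we obtain factor $2$ with a sample size polynomial in $d$, $1/\alpha$ and the inverse additive error.

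For a convex procedure, let $\|z\|_n$ be the Cressie-Read norm of $z\in\mathbb R^n$ under the empirical distribution. Given an odd degree $D$ and $\epsilon\in(0,1)$, solve

$$
\operatorname*{minimize}_{x\in\mathbb R^d,\ z\in\mathbb R^n}\ \|z\|_n\quad\text{subject to}\quad\Big|\frac1n\sum_{i=1}^n\big(b_i-\langle a_i,x\rangle-z_i\big)\,a_i^{\otimes D}\Big|\le\epsilon. \tag{12}
$$

This is the usual empirical robust problem, except that it may discard any part of the residual that looks like noise to moments of degree $D$.

We compare (12) with statistical query algorithms (Kearns, 1998). These access $P_0$ by adaptively requesting expectations of functions with values in $[-1,1]$, each answered to within a tolerance $\tau$. Our lower bound adapts the moment-matching duality of Diakonikolas et al. (2021).

**Theorem 3.** *(i) If $D\le\Lambda$ is odd and $n\ge160(d+4D)^{2D}/\epsilon^2$, then with probability at least $2/3$, every solution $(\hat x,\hat z)$ of (12) satisfies*

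$$
\|h_{\hat x}-\mu\|\le C\sqrt{\Lambda/D}\;\mathrm{OPT}+C\sqrt\Lambda\,\epsilon .
$$

*(ii) Let $D\ge1$ be an integer and $1\le K\le\frac1{25}\sqrt{\Lambda/D}$. Suppose an algorithm makes $N$ queries of tolerance $\tau$. Suppose that for every $P_0$ with standard Gaussian inputs, it returns with probability at least $2/3$ a function $g$ with*

$$
\|g-\mu\|\le K\cdot\mathrm{OPT}+\frac1{16\sqrt\Lambda}.
$$

*Then $N/\tau^2\ge\frac13\big(d/(D+1)\big)^{(D+1)/2}$.*

**Proof** (i) Let $z_i^*=\mu(a_i)-\langle a_i,x^*\rangle$. By (2) and Jensen's inequality, $\mathbb E\|z^*\|_n^2\le\mathrm{OPT}^2$. So $\|z^*\|_n\le2\,\mathrm{OPT}$ with probability at least $3/4$.

Since $\mathbb E|a|^{2j}\le(d+2j)^j$, Chebyshev's inequality shows that each of three further events fails with probability at most $1/40$. These are that $(x^*,z^*)$ is feasible, and that the empirical mean of $a^{\otimes j}$ is within $1/2$ of its expectation, for $j=D+1$ and for $j=2D$. Assume all four events.

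Write $\hat x-x^*=sv$ with $s\ge0$ and $|v|=1$. Put $\xi_i=\langle a_i,v\rangle$ and $y=z^*-\hat z$, so that $\|y\|_n\le4\,\mathrm{OPT}$. Let $\hat{\mathbb E}$ denote the empirical mean and $m=\hat{\mathbb E}\xi^{D+1}$. Subtracting the two constraints and pairing with $v^{\otimes D}$ gives

$$
sm\le\hat{\mathbb E}\big[|\xi|^D|y|\big]+2\epsilon .
$$

Every likelihood ratio bounded by $1/\alpha$ is feasible. Hence $E=\{i:|y_i|>\|y\|_n\}$ has empirical mass less than $\alpha$, and $\hat{\mathbb E}[y^2\mathbf 1_E]\le\alpha\|y\|_n^2$. Splitting on $E$,

$$
\hat{\mathbb E}\big[|\xi|^D|y|\big]\le\|y\|_n\Big(m^{D/(D+1)}+\big(\alpha\,\hat{\mathbb E}\xi^{2D}\big)^{1/2}\Big).
$$

The moment events and Stirling's formula give $m\ge\frac12\max\{1,(D/e)^{(D+1)/2}\}$ and $\hat{\mathbb E}\xi^{2D}\le2D^D$. As $\alpha e^D\le1$, we conclude that $s\le12\sqrt{2e/D}\,\mathrm{OPT}+4\epsilon$. By (11), $\|h_{\hat x}-\mu\|\le\mathrm{OPT}+e\sqrt\Lambda\,s$, which proves (i).

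(ii) Let $p$ be a univariate polynomial of degree at most $D$. Gaussian hypercontractivity states that $\|p(\xi)\|_{L^4}\le3^{D/2}\|p(\xi)\|_{L^2}$ (O'Donnell, 2014). Interpolation then gives $\|p\|_{L^2}\le3^D\|p\|_{L^1}$, and Hölder's inequality yields

$$
\mathbb E|\xi p(\xi)|\le\|\xi\|_{L^{2D}}\|p\|_{L^1}^{1-1/D}\|p\|_{L^2}^{1/D}\le3\sqrt{2D}\,\|p\|_{L^1}.
$$

Let $\lambda=1/(4\Lambda)$, and let $\psi(t)$ be $\lambda t$ clipped to $[-\frac12,\frac12]$. On these polynomials, the functional $p\mapsto\mathbb E[\psi p]$ has norm at most $3\lambda\sqrt{2D}$ with respect to $L^1$. By the Hahn-Banach theorem, it is represented by a function $\chi$ with $|\chi|\le3\lambda\sqrt{2D}\le\frac12$. Then $\theta=\psi-\chi$ satisfies $|\theta|\le1$ and is orthogonal to all polynomials of degree at most $D$.

Shifting the Gaussian integral gives $\mathbb E(|\xi|-2\Lambda)_+^\Lambda\le e^{-2\Lambda^2}\mathbb E|\xi|^\Lambda$. So (3) shows that $\|\lambda\xi-\psi(\xi)\|\le\lambda$, and hence $\|\lambda\xi-\theta(\xi)\|\le6\lambda\sqrt D$.

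Take labels in $\{\pm1\}$. The null model has $\mu=0$ and $\mathrm{OPT}=0$. For a unit vector $v$, the alternative has $\mu_v(a)=\theta(\langle a,v\rangle)$ and $\mathrm{OPT}\le6\lambda\sqrt D$. No $g$ meets the guarantee in both models. If one did, (11) and the triangle inequality would give

$$
\lambda\sqrt\Lambda\le\|h_{\lambda v}-\mu_v\|+\|\mu_v-g\|+\|g\|\le6(K+1)\lambda\sqrt D+\tfrac12\lambda\sqrt\Lambda<\lambda\sqrt\Lambda .
$$

Any query can be written $q_0(a)+bq_1(a)$ with $|q_1|\le1$. Its expectations in the two models differ by $\mathbb E[q_1\mu_v]$. The Hermite expansion of $\theta$ gives $|\mathbb E[\mu_v\mu_{v'}]|\le|\langle v,v'\rangle|^{D+1}$. For independent uniform unit vectors $v,v'$, the Cauchy-Schwarz inequality applied to $q_1\otimes q_1$ and $\mathbb E_v[\mu_v\otimes\mu_v]$ gives

$$
\mathbb E_v\big(\mathbb E[q_1\mu_v]\big)^2\le\big(\mathbb E\langle v,v'\rangle^{2D+2}\big)^{1/2}\le\Big(\frac{D+1}d\Big)^{(D+1)/2}=:\nu .
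$$

Run the algorithm with exact answers from the null model. It meets the null guarantee with probability at least $2/3$. For random $v$, all these answers are also valid for the alternative, except with probability $N\nu/\tau^2$. Against an oracle that returns the null answer whenever it is valid, the algorithm therefore fails with probability at least $2/3-N\nu/\tau^2$, on average over $v$. This must be at most $1/3$. $\square$

Thus, within the statistical query model and for large $d$, a constant factor requires resources $d^{\Omega(\log(1/\alpha))}$, although polynomially many samples suffice. The programs (12) match this exponent up to a constant.

## 6. Conclusion

We have shown that one estimator learns the tails of the input distribution for every divergence and radius, with the optimal approximation factor for each. It needs no smoothness, and for Cressie-Read orders $1<k<3$ it attains the optimal factor and the minimax rate together. For Gaussian inputs, we also determined the tradeoff between the factor and the cost of computation, in the statistical query model.

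Two questions remain. For orders $k\ge3$ and for general tail norms, we obtain the near-optimal rate with factor $\kappa+\epsilon$, and we do not know whether the $\omega_3$ term in (8) is needed at $\epsilon=0$. We also do not know what polynomial-time procedures can achieve for general input distributions.
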